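# BEST POSSIBLE RATE EXPONENTS FOR THE VARIANCE FUNCTION OF AMPLITUDE-MODULATED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper studies the estimation of a monotone amplitude $\sigma:[0,1]\to[1,2]$ from the locally stationary series $\sigma(t/n)Y_t$. Here $Y$ is a stationary Gaussian process of known law whose moving average coefficients are $O(|j|^{-\beta})$, $\beta>1$. We show that the minimax $L_2$-rate is never faster than $n^{-r(\beta)}$, where $r(\beta)$ equals $1/2$ for $\beta\le 3/2$, $1/(2\beta-1)$ for $3/2\le\beta\le2$ and $1/3$ for $\beta\ge2$.

For $\beta\ge2$, the i.i.d. rate $n^{-1/3}$ is the minimax rate, whatever zeros the spectral density has. For each $\beta<2$, we construct a purely nondeterministic $Y$ for which $n^{-r(\beta)}$ is attained up to a power of $\log n$, even over a class of amplitudes with bounded variation. A second model with the same time-varying spectral densities has minimax rate $n^{-1/3}$.

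The lower bound rests on an information inequality for Gaussian processes under small multiplicative noise, which needs no lower bound on the spectrum.

**1. Introduction.** One of the simplest nonstationary time series is obtained by multiplying a stationary process by a deterministic amplitude,

$$X_{t,n}=\sigma(t/n)\,Y_t,\qquad t=1,\dots,n. \tag{1}$$

This is the uniformly modulated process of Priestley [16] in rescaled time. We call $Y$ the carrier. If $Y$ has spectral density $g$, then (1) has the time-varying spectral density $\sigma^2(u)g(\lambda)$.

Dahlhaus and Polonik [6] develop nonparametric quasi-maximum likelihood estimation for a wide class of Gaussian locally stationary processes. Model (1) is their Example 2.3(c). Their main application is a monotone variance function, for which they give the rate $n^{-1/3}\log n$ in an autoregression. They prove no lower bounds and assess their rates by comparison with the optimal rates for i.i.d. data. We ask how far the rate $n^{-1/3}$ can be improved in model (1).

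Several results support the comparison with i.i.d. data when the spectrum is regular. Dahlhaus [5] identifies the limiting Kullback–Leibler divergence as a functional of the time-varying spectra. Neumann and von Sachs [14] obtain the rates of the white noise model, up to logarithms, for wavelet estimates. Moulines, Priouret and Roueff [13] prove a minimax lower bound for time-varying autoregressions. The strongest result of this kind known to us is due to Butucea, Meister and Rohde [4], who prove asymptotic equivalence to a white noise model with the log-spectrum as drift. They need smoothness, and covariance matrices with eigenvalues bounded away from zero.

The definition of local stationarity in [6, 7], however, allows the spectrum to vanish. Spectral zeros are known to speed up the estimation of some finite-dimensional parameters, such as a moving average root on the unit circle [8]. For modulated processes, Zhao and Li [19] study inference in the presence of an unknown amplitude. Meynard and Torrésani [12] estimate the amplitude and compute a Cramér–Rao bound in an approximating model. We know of no minimax result for $\sigma$ under a fixed carrier whose spectrum may vanish.

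We find that the best possible exponent is governed by the decay $|j|^{-\beta}$ of the moving average coefficients. If $\beta\ge2$, the minimax rate is $n^{-1/3}$ for every carrier. If $\beta<2$, there are carriers that permit a polynomially faster rate, and for $\beta\le3/2$ this rate is $n^{-1/2}$ up to logarithms. A lower bound shows that the exponents of these examples cannot be improved.

Section 2 contains the model and the main results. The example and its estimator are constructed in Section 3. Section 4 presents the information inequality behind the lower bound. The proofs are collected in Section 5, and the Appendix lists the standard facts they use.

## 2. Basic ideas and the main results.

2.1. *Amplitude-modulated processes.*

DEFINITION 2.1 (Carriers). Let $\beta>1$. A *carrier of order* $\beta$ is a process $Y_t=\sum_{j\in\mathbf Z}a(j)\varepsilon_{t-j}$, where the $\varepsilon_t$ are independent standard normal variables and the real coefficients satisfy, for some $K<\infty$,

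$$\sum_j a(j)^2=1,\qquad |a(j)|\le K(1+|j|)^{-\beta}.$$

We put $A(\lambda)=\sum_ja(j)e^{-ij\lambda}$ and $g=|A|^2/(2\pi)$.

Let $\mathcal V$ be the class of functions $\sigma:[0,1]\to[1,2]$ with total variation at most 2. Let $\mathcal M\subset\mathcal V$ consist of the nondecreasing functions with Lipschitz constant at most 1. We prove lower bounds over $\mathcal M$ and upper bounds over $\mathcal V$. Both therefore apply to the monotone and to the unimodal functions with values in $[1,2]$. For $\sigma\in\mathcal V$, the process (1) is locally stationary in the sense of [6], Definition 2.1.

We write $X_t=X_{t,n}$ and $\sigma_t=\sigma(t/n)$, and $\|\cdot\|$ is the Euclidean norm. The minimax risk over a class $\mathcal C$ is

$$\mathcal R_n(Y,\mathcal C)=\inf_{\hat\sigma}\sup_{\sigma\in\mathcal C}\ \mathrm E\,\frac1n\sum_{t=1}^n(\hat\sigma_t-\sigma_t)^2,$$

where estimators may depend on the law of $Y$. For values in $[1,2]$, this loss is equivalent to the discretized squared $L_2$-distance between $1/\hat\sigma^2$ and $1/\sigma^2$, the distance used in [6].

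Throughout, $c$ and $C$ are positive constants that depend only on the carrier and may change from line to line. The sample size $n$ is assumed to be sufficiently large.

2.2. *Rates of convergence.* Let

$$r(\beta)=\begin{cases}1/2,&1<\beta\le3/2,\\ 1/(2\beta-1),&3/2\le\beta\le2,\\ 1/3,&\beta\ge2.\end{cases}$$

A heuristic argument explains the middle case. A Lipschitz constraint allows $\sigma_t$ to fluctuate irregularly by amounts of order $1/n$. These fluctuations act on the carrier like noise of size $1/n$.

On the other hand, the carrier may contain an isolated spectral peak of width $1/L$. Such a component is nearly a pure sinusoid over time spans shorter than $L$, so it reveals relative changes of $\sigma$ within these spans. The decay condition limits its standard deviation to $L^{1/2-\beta}$, which exceeds the noise as long as $L^{\beta-1/2}\le n$. For the largest such $L$, only a few parameters per span remain unknown. They can be estimated with error $L^{-1/2}=n^{-1/(2\beta-1)}$.

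THEOREM 2.2 (Lower bound). *Let $Y$ be a carrier of order $\beta>1$.*

(a) *We have $\mathcal R_n(Y,\mathcal M)\ge c\,n^{-2r(\beta)}$.*

(b) *If $\inf g>0$, then $\mathcal R_n(Y,\mathcal M)\ge c\,n^{-2/3}$.*

THEOREM 2.3 (Attainment). *For every $\beta\in(1,2)$, there is a carrier $Y$ of order $\beta$ such that*

$$\mathcal R_n(Y,\mathcal V)\le n^{-2r(\beta)}(\log n)^C.$$

*Its spectral density is continuous, is positive on $[-\pi,\pi]\setminus\{0\}$ and satisfies $\int_{-\pi}^{\pi}\log g>-\infty$.*

For comparison, we modulate the innovations instead of the process:

$$X'_{t,n}=\sum_ja(j)\,\sigma\Big(\frac{t-j}{n}\Big)\varepsilon_{t-j},\qquad \sigma(u):=1\ \text{ for }u\notin(0,1]. \tag{2}$$

Let $\mathcal R'_n(Y,\mathcal C)$ be the minimax risk based on $X'_{1,n},\dots,X'_{n,n}$.

THEOREM 2.4 (The cube root rate). *Let $Y$ be a carrier of any order $\beta>1$.*

(a) *We have $\mathcal R_n(Y,\mathcal V)\le Cn^{-2/3}$.*

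(b) *For $\sigma\in\mathcal V$, the process (2) is locally stationary with the same time-varying spectral density as (1), and*

$$c\,n^{-2/3}\le\mathcal R'_n(Y,\mathcal M)\le\mathcal R'_n(Y,\mathcal V)\le Cn^{-2/3}.$$

2.3. *Discussion.* The three theorems show that $n^{-1/3}$ is the minimax rate for all carriers of order $\beta$ if and only if $\beta\ge2$. This range includes noninvertible ARMA carriers, and band-limited carriers with a smooth transfer function.

Up to normalization and the convention outside $(0,1]$, the autoregression in Section 3 of [6] has the form (2). Its rate can therefore be improved by a logarithmic factor at most.

For the carrier of Theorem 2.3, models (1) and (2) have the same time-varying spectral density for every $\sigma$, but their minimax rates differ by a power of $n$. Hence the family of time-varying spectra does not determine the minimax rate. In particular, the limit $\mathcal L$ of the quasi-likelihood of [6] does not register the gain. Whenever $g>0$ almost everywhere,

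$$\mathcal L(\tau^2g)-\mathcal L(\sigma^2g)=\frac12\int_0^1\Big(\frac{\sigma^2}{\tau^2}-1-\log\frac{\sigma^2}{\tau^2}\Big)du,$$

exactly as for a white noise carrier.

In our example, $1/g$ is unbounded. The correctly specified model thus violates Assumption 2.4(c) of [6], and Theorem 2.2(b) shows that this cannot be avoided. The carrier is specially constructed, and the estimator uses the positions and sizes of its peaks. We make no claim about the power of the logarithm or about computing time.

**3. A carrier that permits fast estimation.** A carrier of order $3/2$ also has every smaller order. For Theorem 2.3, we may therefore assume $3/2\le\beta<2$. We put $\nu=\beta-1/2$, so that $1\le\nu<3/2$ and $2r(\beta)=1/\nu$.

3.1. *The carrier.* Fix an even $C^\infty$-function $\varphi\ge0$, not identically zero, with support in $[-1,1]$ and $|\varphi'|\le1$. A *pilot* is an integer

$$p=(k+i)^2+i\qquad\text{with integers }k,i\ge1\text{ and }p^4\le2^k.$$

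The pair $(k,i)$ is determined by $p$, and we call $k$ the *level* of $p$. The name refers to the pilot tones that are used in communications to track an unknown gain. For $|\lambda|\le\pi$, let

$$\lambda_p=p^{-2},\qquad A_p(\lambda)=p^{-1}2^{-k(\beta-1)}\varphi\big(2^k(|\lambda|-\lambda_p)\big),$$

$$A_0(\lambda)=\exp\big(-|\sin(\lambda/2)|^{-1/2}\big),\qquad A=c_A\Big(A_0+\sum_pA_p\Big). \tag{3}$$

Here $A_0(0)=0$, sums over $p$ run over the pilots, and $c_A$ is chosen so that $\int A^2=2\pi$.

Let $\Xi$ be a centered stationary Gaussian process on $\mathbf R$ with variance 1 and spectral density proportional to $\varphi^2$.

LEMMA 3.1. *The function $A$ defines a carrier of order $\beta$ whose spectral density has the properties listed in Theorem 2.3. The carrier can be realized as a sum $Y=Y^{(0)}+\sum_pY^{(p)}$ of independent stationary Gaussian processes, where*

$$Y_t^{(p)}=v_p\{\Xi_p(2^{-k}t)\cos\lambda_pt+\tilde\Xi_p(2^{-k}t)\sin\lambda_pt\},\qquad v_p=c_0\,p^{-1}2^{-k\nu},$$

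*$c_0>0$ is a constant and the $\Xi_p,\tilde\Xi_p$ are independent copies of $\Xi$. Moreover:*

(a) *Any sum of components of $Y$ has covariance at most $C(1+|j|)^{-2}$ in modulus at lag $j$.*

(b) *The spectral density of $Y-Y^{(p)}$ is at most $Ce^{-p}$ for $|\lambda-\lambda_p|\le p^{-3}/2$.*

3.2. *The estimator.* Pilots of low level are strong but vary quickly. Pilots of high level vary slowly but are weak. The estimator links them by estimating the ratios of pilots of consecutive levels.

Let $\Lambda$ be the power of 2 in $[\log n,2\log n)$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. Let $k_1$ be the largest integer with $2^{k_1\nu}\le n$, and put

$$2^{k_0}=\Lambda^{30},\qquad b=\Lambda^{26},\qquad d=\Lambda^2,\qquad m=2^{k_1(\nu-1)}\asymp n^{1-1/\nu}.$$

A pilot is *active* if $k_0\le k\le k_1$ and $\Lambda<i\le\Lambda^2$. All such pairs $(k,i)$ satisfy $\Lambda^2\le p\le2\Lambda^4$, so they do define pilots. There are at most $2\Lambda^3$ of them.

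*Demodulation.* Let $\kappa_j=4^{-b}\binom{2b}{b+j}$ for $|j|\le b$. For active $p$ and $b<t\le n-b$, put

$$D_p(t)=\frac2{v_p}\sum_{|j|\le b}\kappa_j\cos(\lambda_p(t+j))\,X_{t+j}.$$

*Blocks.* For $k_0\le k\le k_1$, let $\ell_k=2^k/\Lambda^2$. A *block of level* $k$ is a set $I=(a\ell_k,(a+1)\ell_k]\cap\mathbf Z$, $a=0,1,\dots$, that meets $[1,n]$. We write $t_I$ for its first point and $\bar I=[a\ell_k,(a+1)\ell_k]$. If $k<k_1$, then $I^+$ is the block of level $k+1$ that contains $I$.

A block is *interior* if it lies in $(b,n-b]$. For an interior block $I$, let $p(I)$ be an active pilot of the same level that maximizes the median of $|D_p(t)|$, $t\in I$.

*Ratios.* Suppose that $I^+$ is interior, and put $p=p(I)$ and $q=p(I^+)$. Divide $I$ into $4d^2$ consecutive pieces $J$ of equal length. With Huber's function $\Psi(x)=\max(-1,\min(x,1))$ (see [11]), let

$$S_J(P)=\sum_{t\in J}\Psi\big(D_q(t)-P(t)D_p(t)\big).$$

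Let $\hat P_I$ minimize $\max_J|S_J(P)|$ over the real polynomials $P$ of degree at most $d$ with $|P|\le2\Lambda$ on $\bar I$. The truncation by $\Psi$ limits the influence of the jumps of $\sigma$.

Put $\operatorname{Log}x=\log\min\{\max(|x|,\Lambda^{-1}),2\Lambda\}$, and let $I_j(t)$ be the block of level $j$ that contains $t$. For an interior block $I$ of level $k$ and $t\in I$, define

$$T_I(t)=\operatorname{Log}D_{p(I_{k_0}(t))}(t)+\sum_{j=k_0}^{k-1}\operatorname{Log}\hat P_{I_j(t)}(t). \tag{4}$$

We will see that $T_I$ estimates $\log\sigma$ up to a polynomial, provided that $\sigma$ varies little near $I$.

*The contrast.* Let $\mathcal V_n=\{\tau\in[1,2]^n:\sum_t|\tau_{t+1}-\tau_t|\le2\}$. For $\tau\in\mathcal V_n$ and $b<t\le n-b$, put $V_t(\tau)=\max_{|j|\le b}|\tau_{t+j}-\tau_t|$. Then

$$\sum_tV_t(\tau)\le4b. \tag{5}$$

A block $I$ is *quiet for* $\tau$ if it is interior and $\sum_{t\in I}V_t(\tau)<\Lambda^{-15}m^{-1}$. Every block contained in a quiet block is quiet.

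Let $\|\cdot\|_I$ be the norm of $\mathbf R^I$, and let $\Pi_I$ be the orthogonal projection of $\mathbf R^I$ onto the polynomials of degree at most $d$. With $\mu=\sqrt{2/\pi}$ and $|X|=(|X_t|)_t$, define

$$\mathcal D(\tau)=\sum_{I\text{ quiet for }\tau}\big\|(1-\Pi_I)(T_I-\log\tau)\big\|_I^2+m\max_{I\text{ interior}}\big\|\Pi_I(|X|/\mu-\tau)\big\|_I^2. \tag{6}$$

This function is lower semicontinuous on the compact set $\mathcal V_n$. Our estimator $\hat\sigma$ is a minimizer. All minimizers and maximizers are chosen measurably.

PROPOSITION 3.2. *For all data and all $\sigma,\tau\in\mathcal V_n$,*

$$\|\tau-\sigma\|^2\lesssim m+\mathcal D(\tau)+\mathcal D(\sigma).$$

PROPOSITION 3.3. *Consider model (1) with the carrier (3). There is an event $\Omega$ with $P(\Omega^c)\le e^{-c\Lambda^2}$ such that $\mathrm E[\mathbf 1_\Omega\mathcal D(\sigma)]\lesssim m$, uniformly in the true amplitude $\sigma\in\mathcal V$.*

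**4. An information inequality under multiplicative noise.** In this section, $Y$ is an arbitrary carrier and $\Sigma$ is the covariance matrix of $(Y_1,\dots,Y_n)$. Since $A$ is continuous and not identically zero, $\Sigma$ is positive definite and has bounded spectral norm. Its smallest eigenvalue may be exponentially small.

The next theorem says that, for the purpose of lower bounds, multiplicative noise of size $\eta$ acts like adding $\eta^2$ to $|A|^2$. It is an inequality of van Trees type [10]. Randomizing a function independently at the design points is a familiar device in variance estimation, where it is applied to the mean [18]. Here it is applied to the amplitude itself.

For $h\in\mathbf R^n$, put $\hat h(\xi)=\sum_th_te^{-it\xi}$ and

$$Q_\eta(\xi)=\int_{-\pi}^\pi\frac{|A(\lambda+\xi)|^2}{|A(\lambda)|^2+\eta^2}\,d\lambda,\qquad \mathcal I_\eta(h)=\int_{-\pi}^\pi|\hat h(\xi)|^2Q_\eta(\xi)\,d\xi.$$

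THEOREM 4.1. *Let $\zeta_0,\dots,\zeta_n$ be independent of each other and of $Y$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $h\in\mathbf R^n$, $\alpha>0$, $0<\eta\le n^{-1/4}$ and $\theta=\alpha\zeta_0$. Every estimator $\hat\theta$ based on*

$$\tilde X_t=\exp(\theta h_t+\eta\zeta_t)\,Y_t,\qquad t=1,\dots,n,$$

*satisfies*

$$\mathrm E(\hat\theta-\theta)^2\ge\frac{c}{\alpha^{-2}+\mathcal I_\eta(h)}.$$

The difficulty is that multiplicative noise is weak at times where $Y_t$ is close to zero. The following lemma shows that the nondegenerate part of the spectrum compensates for this.

LEMMA 4.2. *Let $M=\Sigma+\operatorname{diag}(Y_1^2,\dots,Y_n^2)$. There are positive random variables $W_t$ with $\mathrm EW_t^4\le C$ such that, almost surely,*

$$y^\top M^{-1}y\le\sum_tW_ty_t^2\qquad\text{for all }y\in\mathbf R^n.$$

The exponent $\beta$ enters the lower bound through the next estimate.

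LEMMA 4.3. *If $Y$ has order $\beta\in(3/2,2]$, then for all $\eta>0$ and $|\xi|\le\pi$,*

$$Q_\eta(\xi)\le C\big(1+\eta^{-2}|\xi|^{2\beta-1}\big).$$

**5. Proofs.** For matrices, $\|\cdot\|_2$ is the Frobenius norm. For functions on $[-\pi,\pi]$, it is the $L_2$-norm. We begin with the lower bound.

PROOF OF LEMMA 4.2. Choose a real sequence $(\chi_s)_{s\in\mathbf Z}$ with $\chi_0=1$ whose Fourier transform is $C^\infty$ and is supported in $\{|A|\ge c\}$. For $t\in\mathbf Z$ and $E\subset\mathbf Z\setminus\{t\}$ with $|E|\le8$, put

$$\chi^{t,E}_s=\chi_{s-t}\prod_{e\in E}\frac{s-e}{t-e}.$$

This sequence equals 1 at $t$ and vanishes on $E$. Each factor of the product is at most $1+|s-t|$ in modulus, and $\chi$ decays faster than any power. Hence

$$|\chi_s^{t,E}|\le C(1+|s-t|)^{-4}. \tag{7}$$

Shifts and multiplication by polynomials do not enlarge the Fourier support. By Parseval's equality, every finite linear combination $w$ of these sequences therefore satisfies

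$$|\langle w,x\rangle|\le C\|w\|\,(x^\top\Sigma x)^{1/2},\qquad x\in\mathbf R^n, \tag{8}$$

where $x$ is extended by zero.

Suppose that $x$ is supported on nine points. Apply (8) to $\chi^{t,E}$, with $t$ one of these points and $E$ the others. This gives $\|x\|^2\le Cx^\top\Sigma x$. Thus any nine distinct variables $Y_s$ have a joint density bounded by $C$.

Let $\gamma_t$ be the ninth smallest of the numbers $(1+|s-t|)^2|Y_s|$, $1\le s\le n$. A union bound gives

$$P(\gamma_t\le u)\le Cu^9\Big(\sum_{s\in\mathbf Z}(1+|s|)^{-2}\Big)^9,$$

and so $\mathrm E\gamma_t^{-8}\le C$.

Let $E_t$ be the set of $s\in\{1,\dots,n\}\setminus\{t\}$ with $(1+|s-t|)^2|Y_s|<\gamma_t$. It has at most eight elements. Put $w^t=\chi^{t,E_t}$. By (7), and since $w^t$ vanishes on $E_t$,

$$|w^t_s|\le C\gamma_t^{-1}(1+|s-t|)^{-2}|Y_s|,\qquad s\ne t,\ 1\le s\le n.$$

Now use $x_t=\langle w^t,x\rangle-\sum_{s\ne t}w_s^tx_s$, together with (7), (8) and Young's convolution inequality. For $x,y\in\mathbf R^n$, we obtain

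$$\begin{aligned}|\langle y,x\rangle|&\le C\Big\|\sum_ty_tw^t\Big\|(x^\top\Sigma x)^{1/2}+C\sum_{s,t}\frac{|y_t|}{\gamma_t}\,\frac{|Y_sx_s|}{(1+|s-t|)^2}\\&\le C\Big(\sum_t(1+\gamma_t^{-2})y_t^2\Big)^{1/2}(x^\top Mx)^{1/2}.\end{aligned}$$

The choice $x=M^{-1}y$ proves the lemma with $W_t=C(1+\gamma_t^{-2})$. □

PROOF OF THEOREM 4.1. Write $Y=(Y_1,\dots,Y_n)^\top=SZ$, where $S=\Sigma^{1/2}$ and $Z$ is standard normal. Let $H=\operatorname{diag}(h)$. We will express an infinitesimal change of $\theta$ as a change of $Z$ plus a change of $\zeta_1,\dots,\zeta_n$. Put

$$B=S(\Sigma+\eta^2)^{-1}HS,\qquad R=\eta(\Sigma+\eta^2)^{-1}HS.$$

Then $HS=SB+\eta R$ and

$$\mathcal T:=\|B\|_2^2+\|R\|_2^2=\operatorname{tr}\{H\Sigma H(\Sigma+\eta^2)^{-1}\}.$$

We have $x^\top(\Sigma+\eta^2)^{-1}x=\sup_y\{2\langle x,y\rangle-y^\top(\Sigma+\eta^2)y\}$. The supremum can only increase if $y$ ranges over $\ell_2(\mathbf Z)$ and $\Sigma$ is replaced by the doubly infinite covariance matrix. Therefore $(\Sigma+\eta^2)^{-1}$ is dominated by the $n\times n$ Toeplitz matrix formed from the Fourier coefficients of $(|A|^2+\eta^2)^{-1}$. Inserting this matrix into the trace yields

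$$\mathcal T\le(2\pi)^{-2}\,\mathcal I_\eta(h). \tag{9}$$

Define the following functions of $Z$:

$$u=M^{-1}RZ,\qquad z_t=Y_tu_t,\qquad w=BZ+\eta Su.$$

Since $M\ge\Sigma>0$, they are smooth, and they and their derivatives grow at most polynomially. From $HY=SBZ+\eta Mu$, we get

$$h_tY_t=(Sw)_t+\eta z_tY_t. \tag{10}$$

By Lemma 4.2,

$$\|Su\|^2+\|z\|^2=u^\top Mu\le\sum_tW_t(RZ)_t^2.$$

By the inequalities of Minkowski and Cauchy–Schwarz, the right-hand side has $L_2(P)$-norm at most $C\|R\|_2^2$. Differentiating $Mu=RZ$ gives the Jacobian

$$\nabla u=M^{-1}\{R-2\operatorname{diag}(z)S\}.$$

Hence $\|\nabla u\|_2\le C(\max_tW_t)(\|R\|_2+\|z\|)$. Since $\mathrm E\max_tW_t^4\le Cn$, it follows that $\mathrm E\|\nabla u\|_2^2\le C\sqrt n\,\|R\|_2^2$. As $\eta^2\sqrt n\le1$, we conclude that

$$\mathrm E\big(\|w\|^2+\|\nabla w\|_2^2+\|z\|^2\big)\le C\mathcal T. \tag{11}$$

Let $\varrho(x)=\pi\tan(\pi x/2)$. Then $\mathrm E\varrho(\zeta_t)^2=\pi^2$, and $\mathrm E[\varrho(\zeta_t)f(\zeta_t)]=\mathrm Ef'(\zeta_t)$ for smooth $f$. Put

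$$\Gamma=\alpha^{-1}\varrho(\zeta_0)-\big(\langle Z,w\rangle-\operatorname{div}w\big)-\sum_{t=1}^nz_t\varrho(\zeta_t).$$

By (11) and Proposition A.1(a), we have $\mathrm E\Gamma^2\le C(\alpha^{-2}+\mathcal T)$. For $F\in C_c^\infty(\mathbf R^n)$, integration by parts and (10) give

$$\mathrm E[\Gamma F(\tilde X)]=\mathrm E\sum_t\partial_tF(\tilde X)\,e^{\theta h_t+\eta\zeta_t}\{h_tY_t-(Sw)_t-\eta z_tY_t\}=0.$$

By density, $\Gamma$ is orthogonal to every square integrable function of $\tilde X$. Moreover, $\mathrm E[\theta\Gamma]=1$, because the last two terms of $\Gamma$ are independent of the centered variable $\theta$. For square integrable $\hat\theta$, we thus have

$$1=\mathrm E[(\theta-\hat\theta)\Gamma]\le\{\mathrm E(\hat\theta-\theta)^2\,\mathrm E\Gamma^2\}^{1/2}.$$

The theorem follows from (9). □

PROOF OF LEMMA 4.3. Let $\nu=\beta-1/2$. We may assume $\xi\ne0$. Since $\beta>3/2$, the function $A$ is absolutely continuous with $A'\in L_2$. By Parseval's equality,

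$$\|A(\cdot+\xi)-A-\xi A'\|_2^2\le C\sum_ja(j)^2\min(j^2\xi^2,j^4\xi^4)\le C|\xi|^{2\nu}.$$

With $x=|\xi|^\nu/\eta$, this gives

$$Q_\eta(\xi)\le C\Big(1+x^2+\xi^2\int\frac{|A'|^2}{|A|^2+\eta^2}\Big).$$

It is therefore enough to show $\xi^2T\le C(1+x^2)$ for $T=\int F'^2/(F^2+\eta^2)$, where $F$ is the real or the imaginary part of $A$.

Put $G=\eta^{-1}\arctan(F/\eta)$. Then $T=\int F'G'$, $|G|\le\pi/(2\eta)$ and $\|G'\|_2^2\le T/\eta^2$. Write $F=F_1+F_2$, where $F_1$ contains the Fourier terms with $|j|\le1/|\xi|$. The decay of the coefficients gives

$$\|F_1''\|_2\le C|\xi|^{\nu-2},\qquad\|F_2'\|_2\le C|\xi|^{\nu-1}.$$

Integrating by parts on the circle, we obtain

$$\xi^2T=-\xi^2\int F_1''G+\xi^2\int F_2'G'\le Cx+Cx\,(\xi^2T)^{1/2}.$$

Hence $\xi^2T\le C(x+x^2)$. □

PROOF OF THEOREM 2.2. For constant $\sigma$, the vector $\Sigma^{-1/2}X$ is an i.i.d. $N(0,\sigma^2)$ sample. The parametric lower bound $c/n$ proves (a) for $\beta\le3/2$.

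In the remaining cases of (a), put $\nu=\min(\beta,2)-1/2$. In case (b), put $\nu=3/2$. Then

$$Q_\eta(\xi)\le C(1+\eta^{-2}|\xi|^{2\nu}), \tag{12}$$

by Lemma 4.3 in case (a), and because $Q_\eta\le C$ in case (b). We must show that the risk is at least $cn^{-1/\nu}$.

Let $L=\lceil n^{1/\nu}\rceil$, $\alpha=L^{-1/2}/16$ and $\eta=1/(16n)$. With $\varphi$ as in Section 3.1, put $h^i_t=\varphi(2t/L-2i+1)$ for $1\le i\le\lfloor n/L\rfloor$. These vectors have disjoint supports, and $\|h^i\|^2\ge cL$. Consider the random amplitude

$$\log\sigma_t=\psi^0_t+\sum_i\theta_ih_t^i+\eta\zeta_t,\qquad\psi_t^0=\frac14+\frac t{4n},$$

where all $\theta_i/\alpha$ and $\zeta_t$ are independent with the density of Theorem 4.1.

Since $L^{3/2}\ge n$, the increments of $\log\sigma_t$ lie in $[0,1/(2n)]$. Its values lie in $[1/8,5/8]\subset[0,\log2]$. Interpolating $\log\sigma$ linearly, and keeping it constant on $[0,1/n]$, therefore gives an element of $\mathcal M$.

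Summation by parts shows that $|\hat h^i(\xi)|\le CL(1+L|\xi|)^{-3}$ for $|\xi|\le\pi$. By (12),

$$\mathcal I_\eta(h^i)\le CL(1+\eta^{-2}L^{-2\nu})\le CL.$$

Apply Theorem 4.1 conditionally on the $\theta_j$, $j\ne i$, after dividing the data by the known factors. It shows that every estimator of $\theta_i$ has mean squared error at least $c/L$.

Let $\hat\sigma$ be any estimator, without loss of generality with values in $[1,2]^n$. Put $\hat\theta_i=\langle\log\hat\sigma-\psi^0,h^i\rangle/\|h^i\|^2$. By Bessel's inequality,

$$\sum_i\|h^i\|^2(\hat\theta_i-\theta_i)^2\le\|\log\hat\sigma-\log\sigma+\eta\zeta\|^2\le2\|\hat\sigma-\sigma\|^2+2n\eta^2.$$

The left-hand side has expectation at least $c\lfloor n/L\rfloor$. Thus the Bayes risk $n^{-1}\mathrm E\|\hat\sigma-\sigma\|^2$ is at least $c/L$. □

PROOF OF THEOREM 2.4. In model (2), put $a_{t,n}(j)=a(j)\sigma((t-j)/n)$ and $a(u,j)=a(j)\sigma(u)$. These coefficients, and the total variation of $a(\cdot,j)$, are at most $2|a(j)|$ in modulus. Also,

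$$\sum_{t=1}^n|a_{t,n}(j)-a(t/n,j)|\le C|j|\,|a(j)|\le C.$$

This verifies Definition 2.1 of [6], with time-varying spectral density $\sigma^2(u)g(\lambda)$.

The data (2) are a function of $(\sigma_t\varepsilon_t)_{1\le t\le n}$ and of independent variables with known law. The lower bound in (b) therefore follows from Theorem 2.2(b) for the white noise carrier.

For the upper bounds, let $X$ denote the data of either model, and put $s=\mathrm E|X|/\mu$ with $\mu=\sqrt{2/\pi}$. In model (1), $s=\sigma$. In model (2), $s_t^2=\sum_ja(j)^2\sigma_{t-j}^2$, so

$$\|s-\sigma\|^2\le\sum_t|s_t^2-\sigma_t^2|\le C\sum_j|j|a(j)^2\le C.$$

In both models, the covariance matrix has spectral norm at most $4(\sum_j|a(j)|)^2$.

By Proposition A.1(d), the set $\mathcal V_n$ has a $\delta\sqrt n$-net $\mathcal N$ with $\log|\mathcal N|\le C/\delta$. Let $\tilde\sigma$ be a point of $\mathcal N$ closest to $|X|/\mu$, and let $\tau^0$ be one closest to $\sigma$. Then

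$$\|\tilde\sigma-s\|^2\le\|\tau^0-s\|^2+2\|\tilde\sigma-\tau^0\|\max_{\tau\in\mathcal N\setminus\{\tau^0\}}\frac{|\langle\tau-\tau^0,|X|/\mu-s\rangle|}{\|\tau-\tau^0\|}.$$

Lemma A.2 gives $\mathrm E\|\tilde\sigma-\sigma\|^2\le C(n\delta^2+1+1/\delta)$. Take $\delta=n^{-1/3}$. □

We now turn to the example and use the notation of Section 3.

PROOF OF LEMMA 3.1. The $j$th Fourier coefficients of $A_p$ and $A_p^2$ are bounded by

$$Cp^{-1}2^{-k\beta}(1+2^{-k}|j|)^{-4}\qquad\text{and}\qquad Cp^{-2}2^{-2k\nu}(1+2^{-k}|j|)^{-4},$$

respectively. Within each level, $\sum p^{-1}\le\sum_i(k+i)^{-2}\le1$. Summing the two bounds over all pilots therefore gives $C(1+|j|)^{-\beta}$ and $C(1+|j|)^{-2\nu}$. Since $A_0$ is $C^\infty$, the real even function $A$ defines a carrier of order $\beta$, and $g$ is continuous. The other two properties of $g$ follow from $A\ge c_AA_0$.

For pilots $p\ne q$, we have $|\lambda_p-\lambda_q|\ge\max(p^{-3},q^{-3})$. The peak of $A_p$ has half-width $2^{-k}\le p^{-4}\le p^{-3}/5$. Hence the $A_p$ have disjoint supports, and $A_q$ vanishes within distance $p^{-3}/2$ of $\lambda_p$. It follows that

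$$A^2=c_A^2\Big(G_0+\sum_pA_p^2\Big),\qquad G_0=A_0^2+2\sum_pA_0A_p\ge0.$$

This decomposition of the spectral density gives the independent components. The formula for $Y^{(p)}$ follows by comparing covariances.

On $|\lambda|\le2\lambda_p$, we have $A_0\le e^{-p}$, which proves (b). On the same set, the first two derivatives of $A_0$ are $O(e^{-p/2})$. Those of $A_p$ are $O(4^k)=O(4^{\sqrt p})$. Thus the series for $G_0$ converges in $C^2$, and the Fourier coefficients of $G_0$ are $O(j^{-2})$. Since $2\nu\ge2$, this proves (a). □

PROOF OF PROPOSITION 3.2. Call a block *good* if it is quiet for both $\sigma$ and $\tau$. At each level, at most three blocks are not interior. By (5), at most $8b\Lambda^{15}m$ further blocks of that level are not good. The number of blocks of level $k_1$ is at most $1+n\Lambda^22^{-k_1}\lesssim m$.

A maximal good block either has level $k_1$ or is one half of a block that is not good. Hence the number of maximal good blocks is $\lesssim m$. These blocks are disjoint. The points they do not cover lie in blocks of level $k_0$ that are not good, so their number is $\lesssim m\ell_{k_0}\lesssim m$. Each such point contributes at most 1 to $\|\tau-\sigma\|^2$.

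Put $\delta=\tau-\sigma$ and $\psi=\log\tau-\log\sigma$. Then $|\psi_t|\le|\delta_t|$ and $\delta_t^2\le2\delta_t\psi_t$. On a good block $I$,

$$\|\delta\|_I^2\le2\langle\Pi_I\delta,\psi\rangle+2\langle\delta,(1-\Pi_I)\psi\rangle\le2\|\delta\|_I\big(\|\Pi_I\delta\|_I+\|(1-\Pi_I)\psi\|_I\big).$$

Therefore $\|\delta\|_I^2\le8\|\Pi_I\delta\|_I^2+8\|(1-\Pi_I)\psi\|_I^2$. By (6) and the triangle inequality,

$$\|\Pi_I\delta\|_I^2\le\frac2m\{\mathcal D(\tau)+\mathcal D(\sigma)\},\qquad\sum_{I\text{ good}}\|(1-\Pi_I)\psi\|_I^2\le2\{\mathcal D(\tau)+\mathcal D(\sigma)\}.$$

Summing over the maximal good blocks completes the proof. □

The proof of Proposition 3.3 needs three lemmas. From now on, $\sigma$ is the true amplitude, $V_t=V_t(\sigma)$, and quiet means quiet for $\sigma$.

All derivatives $\Xi^{(j)}(x)$ are centered normal variables with variance at most 1. By Taylor expansion, $\Xi$ extends to an entire function, and $\sup_{|z-x|\le2}|\Xi(z)|$ has $L_r(P)$-norm at most $e^2\sqrt r$ for all $r\ge2$. In particular,

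$$P\Big(\sup_{|z-x|\le2}|\Xi(z)|>\Lambda\Big)\le e^{-c\Lambda^2},\qquad x\in\mathbf R. \tag{13}$$

For an active pilot $p$ of level $k$, we have

$$D_p(t)=\sigma_tU_p(t)+N_p(t)+\sigma_t\omega_p(t), \tag{14}$$

where, with $s=t+j$ in each sum,

$$U_p(z)=\sum_j\kappa_j\,\Xi_p(2^{-k}(z+j)),\qquad N_p(t)=\frac2{v_p}\sum_j\kappa_j\cos(\lambda_ps)(\sigma_s-\sigma_t)Y_s,$$

$$\begin{aligned}\omega_p(t)={}&\frac2{v_p}\sum_j\kappa_j\cos(\lambda_ps)(Y_s-Y_s^{(p)})\\&+\sum_j\kappa_j\{\Xi_p(2^{-k}s)\cos2\lambda_ps+\tilde\Xi_p(2^{-k}s)\sin2\lambda_ps\}.\end{aligned}$$

LEMMA 5.1. *There is an event $\Omega$, not depending on $\sigma$, with $P(\Omega^c)\le e^{-c\Lambda^2}$, on which the following hold for all $1\le t\le n$, all $k_0\le k\le k_1$ and all active $p$ of level $k$:*

(a) *$|Y_t|\le\Lambda$, $|Y_t^{(p)}|\le\Lambda v_p$ and $|\omega_p(t)|\le n^{-3}$.*

(b) *$|U_p(z)|\le\Lambda$ for all complex $z$ with $|z-t|\le2^k$.*

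(c) *Some active pilot $q$ of level $k$ satisfies $|U_q(t)|\ge3$.*

PROOF. By a union bound, it suffices to treat fixed $t$, $k$ and $p$. The first two assertions in (a) are normal tail bounds. The filter has transfer function

$$\hat\kappa(\lambda)=\cos^{2b}(\lambda/2)\le e^{-b\lambda^2/4},\qquad|\lambda|\le\pi.$$

Since $p\le2\Lambda^4$, this is at most $e^{-c\Lambda^2}$ for $p^{-3}/2\le|\lambda|\le\pi$. By Lemma 3.1(b), the first sum in $\omega_p(t)$ has variance at most $Cv_p^{-2}(e^{-p}+e^{-c\Lambda^2})$. Here $p\ge\Lambda^2$ and $v_p^{-1}\le C\Lambda^4n$. The second sum involves $\hat\kappa$ only at frequencies with $\lambda_p\le|\lambda|\le3\lambda_p$. Thus $\operatorname{var}\omega_p(t)\le e^{-c\Lambda^2}$, and (a) follows.

Assertion (b) follows from (13), since $b\le2^k$ and the $\kappa_j$ are probability weights.

For (c), note that the $\Lambda^2-\Lambda$ variables $U_q(t)$ of level $k$ are independent and centered normal. Their variances are at least $\min_{|\lambda|\le2^{-k}}\hat\kappa(\lambda)^2\ge1/2$. □

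For a block $I$ of level $k$, let $\mathbb D_I=\{z\in\mathbf C:|z-t_I|\le2\ell_k\}$ and $y_t=2^{k\nu}V_t$. We call $t\in I$ *calm* if $y_t\le\Lambda^{-7}$. On $\Omega$, every active pilot $p$ of level $k$ or $k+1$ satisfies

$$|N_p(t)|\le C\Lambda^5y_t. \tag{15}$$

LEMMA 5.2. *Let $I$ be a quiet block of level $k$. On $\Omega$, the following hold:*

(a) *For every active $p$ of level $k$, the sum of $2+|D_p(t)|$ over the points of $I$ that are not calm is at most $C\Lambda^{-5}\ell_k$.*

(b) *$1\le|U_{p(I)}|\le\Lambda$ on $\mathbb D_I$.*

(c) *On $I$, the function $\log|U_{p(I)}|$ is within $n^{-3}$ of a polynomial of degree at most $d$.*

PROOF. Since $m\ge2^{k(\nu-1)}$, quietness gives $\sum_{t\in I}y_t\le\Lambda^{-15}2^k=\Lambda^{-13}\ell_k$. If $t$ is not calm, then (14) and (15) yield

$$2+|D_p(t)|\le C\Lambda+C\Lambda^5y_t\le C\Lambda^8y_t.$$

This proves (a). In particular, more than half of the points of $I$ are calm.

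By Lemma 5.1(b) and Cauchy's estimate, every active $p$ of level $k$ satisfies

$$|U_p(z)-U_p(t_I)|\le4/\Lambda,\qquad z\in\mathbb D_I. \tag{16}$$

At calm points, we therefore have $|D_p(t)|=\sigma_t|U_p(t_I)|+O(1/\Lambda)$. Up to $O(1/\Lambda)$, the median of $|D_p|$ on $I$ lies between $|U_p(t_I)|$ and $2|U_p(t_I)|$. By Lemma 5.1(c), the largest median is at least $3-O(1/\Lambda)$. Hence $|U_{p(I)}(t_I)|\ge3/2-O(1/\Lambda)$, and (b) follows from (16) and Lemma 5.1(b).

By (16), the function $\log\{U_{p(I)}(z)/U_{p(I)}(t_I)\}$ is analytic and bounded by 1 on $\mathbb D_I$, and it is real on the real axis. Its Taylor polynomial of degree $d$ at $t_I$ has error at most $2^{-d}\le n^{-3}$ on $\bar I$. This proves (c). □

LEMMA 5.3. *Let $I$ be a block of level $k<k_1$ such that $I^+$ is quiet, and put*

$$\epsilon_I=\min\Big\{1,\ \max_{t\in I}\Big|\hat P_I(t)-\frac{U_{p(I^+)}(t)}{U_{p(I)}(t)}\Big|\Big\}.$$

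*Then*

$$\mathrm E[\mathbf 1_\Omega\,\epsilon_I^2]\lesssim\ell_k^{-2}\Big(2^{k\nu}\sum_{t\in I}V_t+n^{-4}\Big).$$

PROOF. Let $p$ and $q$ be active pilots of levels $k$ and $k+1$. If $|U_p|\ge1$ and $|U_q|\le\Lambda$ on $\mathbb D_I$, let $P_{pq}$ be the Taylor polynomial of degree $d$ of $U_q/U_p$ at $t_I$. Otherwise, let $P_{pq}=0$. In the first case,

$$|P_{pq}-U_q/U_p|\le\Lambda2^{-d}\le n^{-3}\qquad\text{on }\bar I. \tag{17}$$

In both cases, $P_{pq}$ is real and $|P_{pq}|\le2\Lambda$ on $\bar I$. Put $\Omega_{pq}=\Omega\cap\{p(I)=p,\ p(I^+)=q\}$. By Lemmas 5.1(b) and 5.2(b), the first case occurs on $\Omega_{pq}$.

*A deterministic bound.* We work on $\Omega_{pq}$. Let $\Delta=\max_{\bar I}|\hat P_I-P_{pq}|$, and assume $\Delta>0$. By Proposition A.1(c), there is a piece $J$ on which $\hat P_I-P_{pq}$ has constant sign and modulus at least $\Delta/2$. Put

$$r_t=D_q(t)-P_{pq}(t)D_p(t),\qquad x_t=(\hat P_I-P_{pq})(t)\,D_p(t).$$

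Then

$$S_J(P_{pq})-S_J(\hat P_I)=\sum_{t\in J}\{\Psi(r_t)-\Psi(r_t-x_t)\}. \tag{18}$$

At a calm point, (14), (15) and (17) show that $|r_t|\le C/\Lambda\le1/2$. They also show that $D_p(t)$ has the sign of $U_p(t_I)$ and modulus at least $1/2$. The calm terms in (18) thus have a common sign, and each has modulus at least $\min(1,\Delta)/4$.

Every other term has modulus at most $\min(1,\Delta)(2+|D_p(t)|)$. Since $|J|=\ell_k/(4\Lambda^4)$, Lemma 5.2(a) shows that (18) has modulus at least $\min(1,\Delta)|J|/8$. By the minimizing property of $\hat P_I$, we obtain

$$\min(1,\Delta)\lesssim\ell_k^{-1}\max_J|S_J(P_{pq})|. \tag{19}$$

*A variance bound.* Let $\tilde N_p$ and $\tilde N_q$ be defined like $N_p$ and $N_q$, with $Y$ replaced by $\tilde Y=Y-Y^{(p)}-Y^{(q)}$. Put $e_t=\tilde N_q(t)-P_{pq}(t)\tilde N_p(t)$. We have $v_p\lesssim v_q\lesssim v_p$. Hence Lemma 5.1(a), (14) and (17) give $|r_t-e_t|\lesssim V_t+n^{-3}$ on $\Omega_{pq}$. The function $\Psi$ is 1-Lipschitz and $\sum_{t\in I}V_t\le1$. On $\Omega_{pq}$, it follows that

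$$S_J(P_{pq})^2\lesssim\Big(\sum_{t\in J}\Psi(e_t)\Big)^2+\sum_{t\in I}V_t+n^{-4}. \tag{20}$$

We bound the expectation of the first term on the right over the whole probability space. Let $\mathrm E'$ denote conditional expectation given $\Xi_p$ and $\Xi_q$. These processes determine $P_{pq}$ and are independent of $\tilde Y$. Conditionally, $(e_t)$ is therefore a centered Gaussian vector.

Each $e_t$ is a linear combination of the $\tilde Y_{t+j}$, $|j|\le b$, whose coefficients have absolute sum $\lesssim y_t$. By Lemma 3.1(a) and $b\lesssim1$,

$$|\mathrm E'e_se_t|\lesssim y_sy_t(1+|s-t|)^{-2}.$$

Since $\Psi$ is odd, $\mathrm E'\Psi(e_t)=0$. Since $|\Psi(x)|\le\min(1,|x|)$, Proposition A.1(b) gives

$$|\mathrm E'\Psi(e_s)\Psi(e_t)|\le\min(1,|\mathrm E'e_se_t|)\le|\mathrm E'e_se_t|^{1/2}\lesssim\frac{y_s+y_t}{1+|s-t|}.$$

Summation over $s,t\in J$ yields

$$\mathrm E\Big(\sum_{t\in J}\Psi(e_t)\Big)^2\lesssim\sum_{t\in I}y_t. \tag{21}$$

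The number of triples $(p,q,J)$ is $\lesssim1$. The lemma now follows from (17) and (19)–(21). □

PROOF OF PROPOSITION 3.3. Let $I$ be a quiet block of level $k$, let $t\in I$, and put $p_j=p(I_j(t))$. The blocks $I_j(t)$ with $j\le k$ are quiet. On $\Omega$, Lemma 5.2(b) shows that

$$\log\sigma_t+\log|U_{p(I)}(t)|=\operatorname{Log}\{\sigma_tU_{p_{k_0}}(t)\}+\sum_{j=k_0}^{k-1}\operatorname{Log}\frac{U_{p_{j+1}}(t)}{U_{p_j}(t)},$$

because none of the truncations on the right takes effect.

Compare this identity with (4), using $|\operatorname{Log}x-\operatorname{Log}x'|\le\Lambda\min(1,|x-x'|)$. For the first term, we use (14), (15) and $2^{k_0}\lesssim1$. We obtain

$$\big(T_I(t)-\log\sigma_t-\log|U_{p(I)}(t)|\big)^2\lesssim V_t^2+n^{-6}+\sum_{j=k_0}^{k-1}\epsilon_{I_j(t)}^2.$$

By Lemma 5.2(c), we have $\|(1-\Pi_I)\log|U_{p(I)}|\,\|_I^2\le|I|\,n^{-6}$. There are at most $2\Lambda$ levels, and $\sum_tV_t^2\le4b$ by (5). On $\Omega$, the first term of $\mathcal D(\sigma)$ is therefore

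$$\lesssim1+\sum_{j=k_0}^{k_1-1}\ \sum_{\substack{I\text{ of level }j\\ I^+\text{ quiet}}}\ell_j\,\epsilon_I^2.$$

By Lemma 5.3 and (5), its expectation over $\Omega$ is

$$\lesssim1+\sum_{j=k_0}^{k_1-1}\ell_j^{-1}2^{j\nu}\lesssim\sum_{j=k_0}^{k_1}2^{j(\nu-1)}\lesssim m.$$

For the second term of $\mathcal D(\sigma)$, choose an orthonormal basis of the range of each $\Pi_I$. This gives at most $(d+1)n$ deterministic unit vectors. Since $\mathrm E|X|/\mu=\sigma$, Lemma A.2 bounds the expectation of the second term by $Cm(d+1)\log n\lesssim m$. □

PROOF OF THEOREM 2.3. Take the carrier of Lemma 3.1, with $\beta$ replaced by $3/2$ if $\beta<3/2$. We have $\mathcal D(\hat\sigma)\le\mathcal D(\sigma)$ and $\|\hat\sigma-\sigma\|^2\le n$. Propositions 3.2 and 3.3 give

$$\mathrm E\|\hat\sigma-\sigma\|^2\lesssim m+\mathrm E[\mathbf 1_\Omega\mathcal D(\sigma)]+nP(\Omega^c)\lesssim m,$$

uniformly in $\sigma\in\mathcal V$. Finally, $m/n\asymp n^{-1/\nu}=n^{-2r(\beta)}$. □

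## APPENDIX: AUXILIARY RESULTS

PROPOSITION A.1. (a) (Gaussian divergence; [15], Section 1.3.) *Let $Z$ be standard normal in $\mathbf R^n$. Let $w:\mathbf R^n\to\mathbf R^n$ and $F:\mathbf R^n\to\mathbf R$ be smooth, with derivatives of polynomial growth. Put $\delta(w)=\langle Z,w(Z)\rangle-\operatorname{div}w(Z)$. Then*

$$\mathrm E[F(Z)\delta(w)]=\mathrm E\langle\nabla F(Z),w(Z)\rangle,\qquad\mathrm E\delta(w)^2\le\mathrm E\|w(Z)\|^2+\mathrm E\|\nabla w(Z)\|_2^2.$$

(b) (Gebelein [9].) *If $e$ and $e'$ are jointly normal with correlation $\rho$, and $f(e)$ and $f(e')$ are square integrable, then*

$$|\operatorname{cov}(f(e),f(e'))|\le|\rho|\{\operatorname{var}f(e)\operatorname{var}f(e')\}^{1/2}.$$

(c) (Markov; [2], Section 5.1.) *On an interval of length $\ell$, a real polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le2d^2\ell^{-1}\max|P|$.*

(d) ([17], Theorem 2.7.5.) *For $0<\delta\le1$ and every probability measure $Q$, the monotone functions with values in $[0,1]$ have a $\delta$-net in $L_2(Q)$ with at most $e^{C/\delta}$ elements. By Jordan's decomposition, $\mathcal V_n$ therefore has a Euclidean $\delta\sqrt n$-net with at most $e^{C/\delta}$ elements.*

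LEMMA A.2. *Let $X$ be a centered Gaussian vector whose covariance matrix has spectral norm at most $K_0$, and let $w_1,\dots,w_N$ be unit vectors. Then, with an absolute constant $C$,*

$$\mathrm E\max_i\langle w_i,|X|-\mathrm E|X|\rangle^2\le CK_0\log(2N).$$

PROOF. Each $\langle w_i,|X|\rangle$ is a $\sqrt{K_0}$-Lipschitz function of a standard normal vector. By Gaussian concentration ([3], Theorem 5.6), it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2K_0)}$. Apply a union bound and integrate. □
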